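# The Limits of Random Initialization in PAC-Bayes and Stability Bounds for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much stability a base learner can gain from the random initialization that PAC-Bayes meta-learning already supplies. The PAC-BUS bound of Farid and Majumdar learns a distribution over initializations but pays for the stability of the worst one. We determine how far this term can be improved for gradient descent on non-convex losses. For losses with four bounded derivatives in dimension $d$, noise of standard deviation $\sigma$ is worth only $\min\{\sigma,d^{-1/2}\}$. We prove a stability bound with this dependence for Gaussian initializations. We then prove a lower bound that matches it within $O(\sqrt{\log d})$ and holds for every initialization distribution. In particular, with $m$ samples per task and $d\ge m^2\log(2d)$, no distribution improves worst-case stability by more than a constant factor. For losses that are only Lipschitz and smooth, no distribution extends the stable adaptation time to leading order, already in dimension three.

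## 1 Introduction

Gradient-based meta-learning trains an initialization from which a base learner adapts to a new task using $m$ samples. The PAC-BUS guarantee [1] bounds the resulting test loss by the training loss, a PAC-Bayes term, and the uniform stability constant of the base learner. Collecting more tasks shrinks the second term but not the third. For gradient descent (GD) on non-convex losses, the third term grows exponentially with the adaptation time.

There is a natural way to try to reduce it. PAC-BUS draws the initialization from a posterior, yet its definition of stability ranges over all distributions, including point masses. One sample changes the gradient by only $O(1/m)$, so the noise in the posterior might hide that change. Indeed, the standard unstable example must start very close to a saddle, which a random initialization rarely does.

Our main insight is that this protection disappears in high dimension. Every probability distribution on $\mathbb R^d$ puts constant mass within about $d^{-1/2}$ of some hypersurface whose curvature is bounded independently of $d$. A smooth loss can have a ridge along that hypersurface. On such a loss, even a very diffuse initialization behaves as if its noise level were $d^{-1/2}$.

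**Contributions.** First, we strengthen PAC-BUS with a stability term that uses the posterior variance and depends on dimension through $\sqrt d$ (Theorem 2). Second, we show that no posterior can do substantially better (Theorem 3). The construction also bounds the generalization gap from below, so it limits any replacement for the stability term. Third, we show that Lipschitzness and smoothness alone, which are the regularity conditions in [1], give no leading-order gain once $d\ge3$ (Theorem 4).

For a constant step size, let $\bar\rho$ and $\bar\lambda$ be the largest per-step rates of expansion and contraction. The table gives, to leading order, the number of steps for which stability can be guaranteed.

| Initialization | Losses | Number of steps |
|---|---|---|
| fixed | smooth | $\bar\rho^{-1}\log m$ |
| best distribution | four bounded derivatives | $\bar\rho^{-1}\log m+\bar\lambda^{-1}\log_+(m/\sqrt d)$ |
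| best distribution | smooth, $d\ge3$ | $\bar\rho^{-1}\log m$ |

## 2 Problem formulation

**Tasks and losses.** A task is a distribution $P$ on a sample space $\mathcal Z$, drawn from a meta distribution. A dataset is $S\sim P^m$, and $S^i$ denotes a dataset differing from $S$ only in entry $i$. For $\theta\in\mathbb R^d$, we write $L(\theta,P)$ and $\widehat L(\theta,S)$ for the population and empirical means of the loss $L(\theta,z)$. Derivatives are taken in $\theta$ and measured in operator norm.

**Definition 1 (Loss classes).** Fix $\rho,\lambda>0$. The class $\mathcal L$ consists of the $C^2$ losses satisfying, for all $\theta$ and $z$,
$$0\le L\le1,\qquad \|\nabla L\|\le1,\qquad -\rho I\preceq\nabla^2L\preceq\lambda I .$$
The class $\mathcal L_H\subset\mathcal L$ consists of the $C^4$ losses that also satisfy $\|D^3L\|,\|D^4L\|\le H$.

The smoothness condition of [1] is the case $\rho=\lambda$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\rho,\lambda,H$.

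**Base learner.** The algorithm $A(\theta_0,S)=\theta_T$ runs
$$\theta_t=\theta_{t-1}-\alpha_t\nabla\widehat L(\theta_{t-1},S),\qquad 0<\alpha_t\le\frac1{2\max\{\rho,\lambda\}} .$$
Put $\tau_t=\sum_{k\le t}\alpha_k$ and $\tau=\tau_T$. The initialization is drawn from a distribution $Q$, independently of $S$. Define
$$\operatorname{gap}(Q,P)=\mathbb E_{S\sim P^m}\mathbb E_{\theta\sim Q}\big[L(A(\theta,S),P)-\widehat L(A(\theta,S),S)\big].$$

**Definition 2 (Stability under $Q$).**
$$\beta(Q)=\sup_{S,S^i,z}\big|\mathbb E_{\theta\sim Q}[L(A(\theta,S),z)-L(A(\theta,S^i),z)]\big|.$$

This is at most the constant in [1, Definition 1]. Our lower bounds therefore apply to that constant too.

**Noise level and amplification.** Let $\sigma(Q)^2=\min_{\|e\|=1}\operatorname{Var}_Q(e\cdot\theta)\in[0,\infty]$, and set
$$\eta_d=\sqrt{\log(2d)/d},\qquad s(Q)=\min\{\sigma(Q),d^{-1/2}\},\qquad s^+(Q)=\min\{\sigma(Q),\eta_d\}.$$
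For $0\le s\le 1$, with the convention $B_t/0=\infty$, define
$$F_t=\prod_{k=t+1}^T(1+\rho\alpha_k),\qquad B_t=\prod_{k=1}^t(1-\lambda\alpha_k)^{-1},\qquad \Psi(s)=\sum_{t=1}^T\alpha_t\min\{F_t,B_t/s\}.$$
A perturbation at step $t$ grows by at most $F_t$ when carried forward to the output, and by at most $B_t$ when carried back to the initialization. We will use the identities
$$\rho\alpha_tF_t=F_{t-1}-F_t,\qquad \lambda\alpha_tB_t=B_t-B_{t-1},\qquad \frac{\lambda\alpha_t}{B_{t-1}}=\frac1{B_{t-1}}-\frac1{B_t}.\tag{1}$$

## 3 Related work

**Generalization bounds for meta-learning.** Maurer [2] uses stability at both levels of meta-learning, while [3, 4] use PAC-Bayes at both. Farid and Majumdar [1] combine the two frameworks. We keep their decomposition and study its base-level term.

**Stability of non-convex gradient methods.** Hardt et al. [5] bound uniform stability [6] by comparing two trajectories with a common start. For full-batch GD this method gives $O(\Psi(0)/m)$; see [7] for refinements. Kuzborskij and Lampert [8] give bounds that depend on the risk and curvature at a fixed initialization. Zhang et al. [9] prove lower bounds using indefinite quadratics. Such a loss obeys fixed bounds on its value and gradient only near the saddle, so these examples do not settle the question for bounded losses and a diffuse start.

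**Random initialization.** Closest to our upper bound is the work of Clerico et al. [10]. They track the density of randomly initialized GD and obtain PAC-Bayes bounds containing log-determinants along the trajectory, each of order $d$ in the worst case. We start from the same density formula, but differentiate it twice and obtain a stability bound involving $\sqrt d$. Chandramoorthy et al. [11] study the stability of long-run loss statistics under ergodicity assumptions. Du et al. [12] steer a random start through a chain of saddles to prove an optimization lower bound, and our staged constructions are in that spirit. To our knowledge, the dependence of $\beta(Q)$ on dimension has not been determined before.

**Borrowed techniques.** Splitting a perturbation into forward and backward parts comes from linear response theory [13]. Identity (4) is a standard second-moment formula for the divergence, familiar in the Gaussian case from Malliavin calculus [14]. The net argument in Lemma 1 follows the classical estimates for random trigonometric polynomials [15].

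## 4 Generalization bound with a random initialization

### 4.1 Preliminaries: the PAC-BUS decomposition

Regard the initialization as the internal randomness of the algorithm. Then [5, Theorem 2.2] gives $\operatorname{gap}(Q,P)\le\beta(Q)$ for every $P$. The proof of PAC-BUS uses stability only through this inequality, so it yields the following.

**Theorem 1 (PAC-BUS [1, Theorem 3]).** *Fix a prior $Q_0$, $l\ge8$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over datasets $S_1,\dots,S_l$ from independent tasks, every $Q$ satisfies*
$$\mathbb E_P\mathbb E_S\mathbb E_{\theta\sim Q}L(A(\theta,S),P)\le\frac1l\sum_{j=1}^l\mathbb E_{\theta\sim Q}\widehat L(A(\theta,S_j),S_j)+\sqrt{\frac{\mathrm{KL}(Q\|Q_0)+\log\frac{2\sqrt l}{\delta}}{2l}}+\beta(Q).\tag{2}$$

Conversely, any number that can replace $\beta(Q)$ in (2) for all $l$ must be at least $\operatorname{gap}(Q,P)$. To see this, take a single task $P$, set $Q_0=Q$, and let $l\to\infty$.

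### 4.2 Stability bound

**Theorem 2 (Stability under a Gaussian posterior).** *For every $L\in\mathcal L_H$ and every Gaussian $Q$ on $\mathbb R^d$,*
$$\beta(Q)\le C\,\Psi(s(Q))/m .$$
*In particular, (2) holds with this last term, simultaneously for all Gaussian posteriors.*

*Proof.* **Step 1: interpolation.** Fix $S,S^i,z$ and write $\ell=L(\cdot,z)$. For $\xi\in[0,1]$, run GD on $f=(1-\xi)\widehat L(\cdot,S)+\xi\widehat L(\cdot,S^i)$, which obeys the bounds defining $\mathcal L_H$. Since $\alpha_t\nabla f$ is a contraction, $G_t=\mathrm{id}-\alpha_t\nabla f$ is a diffeomorphism. Let $Y_t$ be its inverse, and let $\Phi_t$ map $\theta_t$ to $\theta_T$. The vector field
$$v_t=\big(\nabla\widehat L(\cdot,S^i)-\nabla\widehat L(\cdot,S)\big)\circ Y_t$$
satisfies $\|v_t\|\le2/m$ and $\|Dv_t\|\le C/m$. By the chain rule,
$$\frac{d}{d\xi}\mathbb E\,\ell(\theta_T)=-\sum_t\alpha_tI_t,\qquad I_t=\mathbb E\big[\nabla(\ell\circ\Phi_t)(\theta_t)\cdot v_t(\theta_t)\big].$$
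As $\|D\Phi_t\|\le F_t$, we have $|I_t|\le2F_t/m$. It remains to prove $|I_t|\le CB_t/(m\,s(Q))$ when $\sigma=\sigma(Q)>0$.

**Step 2: the density of the iterates.** Let $Y_{j,t}$ map $\theta_t$ back to $\theta_j$. Then $\|DY_{j,t}\|\le B_t/B_j$ and $\|D^2Y_k\|\le8H\alpha_k$. The chain rule and (1) give
$$\|D^2Y_{j,t}\|\le\sum_{k=j+1}^t\frac{B_{k-1}}{B_j}\,8H\alpha_k\Big(\frac{B_t}{B_k}\Big)^2\le\frac{8H}{\lambda}\Big(\frac{B_t}{B_j}\Big)^2 .$$
The density of $\theta_t$ is $e^{-U_t}$, where
$$U_t=U_0\circ Y_{0,t}+\sum_{k\le t}\Lambda_k\circ Y_{k-1,t},\qquad \Lambda_k=\log\det(I-\alpha_k\nabla^2f).$$
Differentiating the log-determinant gives $\|\nabla\Lambda_k\|,\|\nabla^2\Lambda_k\|\le Cd\alpha_k$. Also $\|\nabla^2U_0\|\le\sigma^{-2}$ and $\mathbb E\|\nabla U_0(\theta_0)\|\le\sqrt d/\sigma$. Using (1) again,
$$\mathbb E\|\nabla^2U_t(\theta_t)\|\le CB_t^2\Big(\frac1{\sigma^2}+\frac{\sqrt d}\sigma+d\sum_k\frac{\alpha_k}{B_{k-1}^2}\Big)\le\frac{CB_t^2}{s(Q)^2}.\tag{3}$$

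**Step 3: integration by parts.** In this step all functions are evaluated at $\theta_t$. Put $v=v_t$ and $X=v\cdot\nabla U_t-\operatorname{div}v$. Integration by parts gives $\mathbb E[\nabla g\cdot v]=\mathbb E[gX]$. Boundary terms vanish throughout, because the density has Gaussian tails and all other factors grow at most polynomially.

Taking $g=\ell\circ\Phi_t\in[0,1]$ shows that $|I_t|\le\mathbb E|X|$. Taking $g=X$, and using $\mathbb E[(Dv\,v)\cdot\nabla U_t]=\mathbb E\operatorname{div}(Dv\,v)$, gives
$$\mathbb EX^2=\mathbb E\big[\nabla^2U_t[v,v]+\operatorname{tr}(Dv\,Dv)\big].\tag{4}$$
By (3), this is at most $C(B_t^2/s(Q)^2+d)/m^2$. Since $d\le s(Q)^{-2}$, the required bound on $I_t$ follows. Integrating over $\xi$ finishes the proof. ∎

Step 1 alone gives the usual bound $\beta(Q)\le2\Psi(0)/m$, for every $Q$ and every $L\in\mathcal L$.

## 5 Examples

We give two constructions. In each, $Q$ is arbitrary and the loss is chosen after $Q$. This is the relevant order for a term in (2) that must be valid for every loss in the class.

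### 5.1 Example: a ridge in high dimension

**Theorem 3 (Lower bound for every initialization).** *There are $H_0,c,C$, depending only on $\rho$ and $\lambda$, with the following property. For every $d\ge2$, every distribution $Q$ on $\mathbb R^d$ and every step-size schedule, some $L\in\mathcal L_{H_0}$ and some task $P$ satisfy*
$$\beta(Q)\ge c\min\Big\{1,\frac{\Psi(s^+(Q))}m\Big\},\qquad \operatorname{gap}(Q,P)\ge c\min\Big\{\frac{\Psi(s^+(Q))}{(1+\tau)m},\frac1{\sqrt{(1+\tau)m}}\Big\}$$
*for all $m\ge C\tau$.*

Since $\Psi(s(Q))\le\sqrt{\log(2d)}\,\Psi(s^+(Q))$, the stability bounds in Theorems 2 and 3 agree within $O(\sqrt{\log d})$. They agree up to constants if $d$ is fixed or $\sigma(Q)\le d^{-1/2}$. The factor $1+\tau$ in the second inequality is logarithmic in $\Psi$.

The geometric ingredient is a smooth neighborhood of a hypersurface. In the next definition, $r$ plays the role of signed distance and $\omega$ lets us cut the surface off. The constants $r_*$ and $C_0$ are absolute.

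**Definition 3 (Tube).** A tube in $\mathbb R^n$ is a pair of smooth functions $r,\omega$ on an open set such that:

1. $\|\nabla r\|=1$, $\nabla r\cdot\nabla\omega=0$, and the derivatives of $r,\omega$ of orders one to four are bounded by $C_0$.
2. $K=\{|r|\le r_*,\ |\omega|\le5\}$ is closed in $\mathbb R^n$.
3. If $w\in K$ and $|r(w)+t|\le r_*$, then $w+t\nabla r(w)\in K$. There $r$ equals $r(w)+t$, while $\omega$ and $\nabla r$ are unchanged.

**Lemma 1 (Every distribution is thin across some tube).** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n\ge1$, every distribution $\nu$ on $\mathbb R^n$ admits a tube with*
$$\nu\{|r|\le\varepsilon\eta_n,\ |\omega|\le1\}\ge c_\varepsilon .$$

Our loss first pulls this mass toward the hypersurface at the largest permitted rate. A clock coordinate then reverses the curvature, and the training sample influences which way the iterate falls. The next lemma records the outcome. Both lemmas are proved in the appendix.

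**Lemma 2 (Response of the ridge).** *Let $\tau\ge\tau_0(\rho,\lambda)$ and $\Psi=\Psi(s^+(Q))$. There are functions $W,f,h$ on $\mathbb R^d$ such that*
$$L(\theta,z)=\tfrac12+W(\theta)+(1-z^2)f(\theta)-z\,h(\theta),\qquad z\in[-1,1],$$
*belongs to $\mathcal L_{H_0}$ and has the following property. Let $\Gamma(\kappa,\xi)=\mathbb E_{\theta_0\sim Q}\,h(\theta_T)$ for GD on $W+\kappa f-\xi h$. Then, for $1-1/\tau\le\kappa\le1$ and $|\xi|\le1$,*
$$\operatorname{sign}(\xi)\big(\Gamma(\kappa,\xi)-\Gamma(\kappa,0)\big)\ge c\min\{1,\Psi|\xi|\}-C\tau|\xi|.\tag{5}$$

*Proof of Theorem 3.* Suppose first that $\tau\ge\tau_0$. The steps with $\tau_t\in[\tau/3,2\tau/3]$ show that $\Psi\ge ce^{c\tau}$. By enlarging $\tau_0$ and the constant in $m\ge C\tau$, we can make both $\Psi/\tau$ and $m/\tau$ exceed any given constant.

**Step 1: stability.** Use the loss of Lemma 2 with the datasets $(\pm1,0,\dots,0)$. These give $\kappa=1-1/m$ and $\xi=\pm1/m$. Since $2h=L(\cdot,-1)-L(\cdot,1)$, inequality (5) gives
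$$\beta(Q)\ge\Gamma(\kappa,1/m)-\Gamma(\kappa,-1/m)\ge c\min\{1,\Psi/m\}.$$

**Step 2: generalization gap.** Let $P$ be uniform on $\{\pm\tau^{-1/2}\}$. Then $\kappa=1-1/\tau$ for every dataset, and $\xi$ is the sample mean. It has mean zero, $\mathbb E\xi^2=1/(\tau m)$, and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. By the Paley–Zygmund inequality, $\xi^2\ge1/(4\tau m)$ with probability at least $3/16$. Hence
$$\operatorname{gap}(Q,P)=\mathbb E\big[\xi(\Gamma(\kappa,\xi)-\Gamma(\kappa,0))\big]\ge c\min\Big\{\frac{\Psi}{\tau m},\frac1{\sqrt{\tau m}}\Big\}-\frac Cm .$$
The last term is absorbed because $\Psi/\tau$ and $m/\tau$ are large.

**Step 3: short runs.** If $\tau<\tau_0$, then $\Psi\le C\tau$. Let $x$ be the first coordinate. By averaging, choose $\bar x$ with $Q\{\cos(x-\bar x)\ge1/2\}\ge1/3$. Take $L=\frac12-zh$, where $h=b\sin(x-\bar x)$, $z$ is a uniform sign, and $b\le1/(4\tau_0)$ is a small constant. The descent lemma gives
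$$\xi\big(h(\theta_T)-h(\theta_0)\big)\ge\tfrac12\xi^2\sum_t\alpha_t\|\nabla h(\theta_{t-1})\|^2 .$$
On the chosen event, $\|\nabla h\|\ge b/4$ along the whole run. Thus $\beta(Q)\ge\operatorname{gap}(Q,P)\ge c\tau/m\ge c\Psi/m$. ∎

**Corollary 1 (No gain for large models).** *Let $m\ge\max\{2,C\tau\}$ and $d\ge m^2\log(2d)$. For every $Q$, the supremum of $\beta(Q)$ over $\mathcal L_{H_0}$ is within constant factors of $\min\{1,\Psi(0)/m\}$.*

*Proof.* Here $s^+(Q)\le1/m$, so $\Psi(s^+(Q))\ge\sum_t\alpha_t\min\{F_t,m\}$. This sum equals $\Psi(0)$ unless some $F_t$ exceeds $m$. In that case it is at least $(m-1)/\rho$ by (1). Apply Theorem 3. The upper bound was noted after Theorem 2. ∎

For a constant step $\alpha$, put $\bar\rho=\log(1+\alpha\rho)$ and $\bar\lambda=-\log(1-\alpha\lambda)$. Summing the two geometric series in $\Psi$ gives, for $\tau\ge1$,
$$\log\Psi(s)=\min\Big\{\bar\rho T,\ \frac{\bar\rho}{\bar\rho+\bar\lambda}\Big(\bar\lambda T+\log\frac1s\Big)\Big\}+O(1).$$
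So $\Psi(s)$ reaches order $m$ at $T=\bar\rho^{-1}\log m+\bar\lambda^{-1}\log_+(ms)$. Theorems 2 and 3 now give the first two rows of the table. The second row is accurate to $O((1+\log\log(2d))/\alpha)$ steps and is attained by any Gaussian with covariance $I/d$.

### 5.2 Example: a relay in three dimensions

Without bounds on higher derivatives, a loss can act at arbitrarily small scales. It can round one coordinate to a fine lattice, record one bit there, and amplify the bit while rounding a second coordinate to a coarser lattice. Passing the bit back and forth defeats every initialization.

**Theorem 4 (Smoothness alone gives no gain).** *Fix $\rho\le\lambda$, a constant step $\alpha$, and $\varepsilon>0$. There are $c,m_0>0$, depending only on these, such that for all $m\ge m_0$, $d\ge3$ and $Q$, some $L\in\mathcal L$ has*
$$\beta(Q)\ge c\qquad\text{for all }T\ge(1+\varepsilon)\,\bar\rho^{-1}\log m .$$

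The proof is in Appendix A.3. The threshold is sharp, since $2\Psi(0)/m=O(m^{-\varepsilon})$ when $T\le(1-\varepsilon)\bar\rho^{-1}\log m$. The theorem also shows that Theorem 2 fails on $\mathcal L$, even in fixed dimension.

## 6 Conclusion and discussion

The posterior in PAC-BUS can improve base-level stability, but the improvement is limited by both dimension and regularity. Noise beyond about $d^{-1/2}$ gives no further worst-case benefit, and the benefit vanishes at about $d=m^2$. A substantially smaller stability term for large few-shot models must therefore use more about the loss than bounds on its first four derivatives.

Several gaps remain. Our stability bounds differ by up to $\sqrt{\log d}$. Our lower bound on the generalization gap loses a factor $1+\tau$ and stops growing near $m^{-1/2}$. Theorem 4 leaves lower dimensions untreated. Finally, we analyze unprojected full-batch GD. The projections used in the experiments of [1] are not invertible, so the proof of Theorem 2 does not cover them.

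## References

[1] A. Farid and A. Majumdar. Generalization bounds for meta-learning via PAC-Bayes and uniform stability. NeurIPS, 2021.

[2] A. Maurer. Algorithmic stability and meta-learning. JMLR, 2005.

[3] A. Pentina and C. Lampert. A PAC-Bayesian bound for lifelong learning. ICML, 2014.

[4] R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. ICML, 2018.

[5] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[6] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

[7] K. Nikolakakis, F. Haddadpour, A. Karbasi, and D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446.

[8] I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. ICML, 2018.

[9] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274.

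[10] E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025.

[11] N. Chandramoorthy, A. Loukas, K. Gatmiry, and S. Jegelka. On the generalization of learning algorithms that do not converge. NeurIPS, 2022.

[12] S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[13] D. Ruelle. Differentiation of SRB states. Communications in Mathematical Physics, 1997.

[14] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

[15] J.-P. Kahane. *Some Random Series of Functions*. Cambridge University Press, 1985.

## A Appendix

### A.1 Proof of Lemma 1

We may assume that $\varepsilon$ is below a small absolute constant.

**Step 1: a random function.** With independent standard Gaussians $g_I$, set
$$u_0(w)=n^{-1/2}\sum_{I\subseteq[n]}g_I\prod_{j\in I}\cos w_j\prod_{j\notin I}\sin w_j .$$
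Its covariance is $n^{-1}\prod_j\cos(w_j-w_j')=n^{-1}\mathbb E\cos(\zeta\cdot(w-w'))$, where $\zeta$ is uniform on $\{\pm1\}^n$. Hence $u_0(w),\partial_1u_0(w),\dots,\partial_nu_0(w)$ are independent $N(0,1/n)$ variables. For $k\le6$ and unit vectors $e_1,\dots,e_k$, the Hölder and Khintchine inequalities give
$$\operatorname{Var}D^ku_0(w)[e_1,\dots,e_k]=n^{-1}\mathbb E\prod_i(\zeta\cdot e_i)^2\le C/n .$$

Let $N_k=\sup_w\|D^ku_0(w)\|$. Each $\partial_ju_0$ is a translate of $u_0$, so $N_{k+1}\le\sqrt nN_k$. A grid of $(7n)^n$ points on the torus has covering radius at most $1/(2\sqrt n)$. Thus $N_k$ is at most twice the maximum over that grid. Restricting each $e_i$ to a $1/12$-net of the sphere, of size at most $25^n$, costs another factor of two.

Put $R=R_0\sqrt{\log(2n)}$. For large $R_0$, a union bound gives
$$\Pr\{\max_{k\le6}N_k>R\}\le e^{-cR_0^2}.$$
Outside this event, $u(w)=Ru_0(w/R)$ satisfies
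$$\|D^ku\|\le1\quad\text{everywhere, for }2\le k\le6.\tag{6}$$
For each fixed $w$, we have $u(w)\sim N(0,R_0^2\eta_n^2)$, independently of $\nabla u(w)\sim N(0,I/n)$. So the event
$$|u(w)|\le\varepsilon\eta_n/2,\qquad \big|\|\nabla u(w)\|^2-1\big|\le1/20\tag{7}$$
has probability at least $c'\varepsilon/R_0$, with $c'>0$ absolute. Choose $R_0=R_0(\varepsilon)$ so that this is at least $2e^{-cR_0^2}$. By Fubini's theorem, some realization satisfies (6) and satisfies (7) on a set of $\nu$-measure at least $c_\varepsilon$. Fix this realization.

**Step 2: normal coordinates.** Let $\mathcal M=\{y:u(y)=0,\ 1/2<\|\nabla u(y)\|<2\}$, and consider
$$\mathcal E(y,t)=(y+t\nabla u(y),\,u(y)).$$
For $y\in\mathcal M$, its derivative at $(y,0)$ is symmetric. Each eigenvalue is $1$ or $(1\pm\sqrt{1+4\|\nabla u(y)\|^2})/2$, so the inverse has norm at most $5$. By (6), the derivatives of $\mathcal E$ up to order five are bounded by absolute constants on the unit ball around $(y,0)$. The inverse function theorem therefore makes $\mathcal E$ a diffeomorphism on a ball of absolute radius around $(y,0)$, with absolute bounds on four derivatives of its inverse.

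For a small absolute $r_*$, consider the points
$$w=y+r\,\nabla u(y)/\|\nabla u(y)\|,\qquad y\in\mathcal M,\quad |r|<2r_* .$$
Two representations of one point would lie in a common ball of injectivity, so the representation is unique. These points form an open set, on which $y$ and $r$ are smooth with four derivatives bounded by absolute constants. As usual for normal coordinates, $\nabla r(w)$ is the unit normal at $y$.

Set $\omega(w)=10(\|\nabla u(y)\|^2-1)$. Properties 1 and 3 of a tube follow. For property 2, $K$ is the image under a proper map of the closed set $\{u=0,\ 1/2\le\|\nabla u\|^2\le3/2\}\times[-r_*,r_*]$.

**Step 3: the mass.** Suppose $w$ satisfies (7). Moving along $\pm\nabla u(w)$ and using (6), we find a zero of $u$ within distance $\varepsilon\eta_n$. A nearest zero $y$ has $|\|\nabla u(y)\|^2-1|\le1/10$, and $w-y$ is normal to $\mathcal M$. Thus $|r(w)|\le\varepsilon\eta_n$ and $|\omega(w)|\le1$. ∎

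### A.2 Proof of Lemma 2

Write $s=s^+(Q)$, $\mu=\min\{\rho,\lambda\}$, and $\theta=(x,w)\in\mathbb R\times\mathbb R^{d-1}$. We choose small constants $v,\bar r,b,\varepsilon$ in that order, with $12\bar r\le r_*$, and then take $\tau_0$ large. All depend only on $\rho,\lambda$.

**Step 1: the tube and the switching time.** There is a tube with $Q\{|r|\le\varepsilon s,\ |\omega|\le1\}\ge c$. If $\sigma(Q)>\eta_d$, this follows from Lemma 1 applied to the law of $w$, since $\eta_{d-1}\le\sqrt2\eta_d$. Otherwise, rotate so that a direction $e$ of least variance lies in the $w$-space. Take $\omega=0$ and $r=e\cdot w-\text{const}$, choosing the constant by Chebyshev's inequality and the pigeonhole principle.

Let $t'$ be the first $t\ge0$ with $B_t\ge sF_t$. Splitting the sum $\Psi$ at $t'$ and using (1) gives $\Psi\le CF_{t'}$. Let $t_0$ be the first $t\ge t'$ with $\tau_t\ge4/v$. Either $t_0=t'$ or $\tau_{t_0}\le C$. Hence
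$$B_{t_0}\ge sF_{t_0},\qquad F_{t_0}\ge c\Psi\ge ce^{c\tau}.\tag{8}$$
Since $F_{t_0}\le e^{\rho(\tau-\tau_{t_0})}$, we can make $\tau-\tau_{t_0}$ as large as needed by increasing $\tau_0$.

**Step 2: the clock.** All functions of $x$ have period $20$. Choose a smooth $V$ of mean zero, with $V$ and its first three derivatives $O(v)$, such that:

- $V=v$ on $[-1,1]\cup[3,9]$.
- $V$ is nonincreasing on $[9,10]$ and zero on $[10,14]$.
- $V=v(1-(1-\zeta)g)$ on $[1,3]$. Here $0\le g\le1$ is a fixed bump supported in $(1,3)$ with $g(2)=1$, and $\zeta\in[0,1]$.

Let $W'=-V$ with $W(0)=0$. The maps $x\mapsto x+\alpha_tV(x)$ are increasing. The orbit of $0$ stays below $2$ if $\zeta=0$, and reaches $4$ by step $t_0$ if $\zeta=1$. Choose $\zeta>0$ so that it equals $4$ at step $t_0$.

For $x_0\in[-1,0]$, the orbit increases within $[-1,4]$ until step $t_0$. We have $V(x_t)/V(x_{t-1})=1+\alpha_tV'(\tilde x_t)$ for some $\tilde x_t\in[x_{t-1},x_t]$. Therefore
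$$\frac{\partial x_{t_0}}{\partial x_0}=\prod_{t\le t_0}(1+\alpha_tV'(x_{t-1}))\le e^{C(x_{t_0}-x_0)}\frac{V(x_{t_0})}{V(x_0)}\le C .$$
So there is a constant $\delta_0>0$ such that $x_0\in[-\delta_0,0]$ implies $x_{t_0}\in[3,4]$. By averaging, we can translate the $x$-axis so that the event
$$\mathsf E=\{x_0\in[-\delta_0,0]\bmod20,\ \ |r(w_0)|\le\varepsilon s,\ \ |\omega(w_0)|\le1\}$$
has $Q(\mathsf E)\ge c$.

**Step 3: the loss.** Choose the following smooth functions.

- $a(x)\in[-\rho,\lambda]$ equals $\lambda$ on $[-1,5]$ and $-\rho$ on $[6,13]$.
- $\gamma(x)\in[0,1]$ equals $1$ on $[8,11]$ and is supported in $[7,12]$ modulo $20$.
- $\chi(\omega)\in[0,1]$ equals $1$ on $[-4,4]$ and is supported in $(-5,5)$.
- $\psi(\omega)\in[0,1]$ equals $1$ on $[-2,2]$ and is supported in $[-3,3]$.
- $\varphi(r)$ equals $r$ on $[-3\bar r,3\bar r]$ and is supported in $[-4\bar r,4\bar r]$.
- $q(r)$ is supported in $[-\bar r,\bar r]$, equals $r^2/2$ on some $[-\underline r,\underline r]$, and satisfies $-\mu/(2\max\{\rho,\lambda\})\le q''\le1$.

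To obtain $q$, start on $[0,1]$ with $q''$ a narrow bump equal to one near $0$. Add small multiples of two fixed bumps in $(1/2,1)$ to make $q(1)=q'(1)=0$. Then extend evenly and rescale. Note that $|q'|\le\bar r$ and $|q|\le\bar r^2$.

Set
$$J=a(x)\chi(\omega),\qquad f=Jq(r),\qquad h=b\gamma(x)\psi(\omega)\varphi(r).$$
Because $K$ is closed, $f$ and $h$ extend smoothly by zero. For small $v,\bar r,b$, the loss takes values in $[0,1]$ and is $1$-Lipschitz. Its third and fourth derivatives are bounded by a constant $H_0$. Outside $\{w\in K,\ |r|\le\bar r\}$, its Hessian has norm at most $\mu/2$.

Inside that set, split the Hessian along $\mathbf n=(0,\nabla r)$ and $\mathbf n^\perp$. Differentiating $\|\nabla r\|^2=1$ and $\nabla J\cdot\mathbf n=0$ gives
$$\nabla^2f\,\mathbf n=Jq''\mathbf n+q'\nabla J-q\,\nabla^2r\,\nabla J .$$
So the $\mathbf{nn}$ entry of $\nabla^2L$ is $(1-z^2)Jq''$. For small $b$, the off-diagonal block has norm at most $C\bar r((1-z^2)\|\nabla J\|+|z|)$. Here and in the rest of this step, $c$ and $C$ are independent of $\bar r$. The $\mathbf n^\perp$ block has norm at most $\mu/2$.

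We use Glaeser's inequality: a nonnegative function $p$ on $\mathbb R$ satisfies $p'^2\le2p\sup|p''|$. Applied to $\lambda-a$, $\rho+a$ and $1-\chi$, it gives
$$\|\nabla J\|^2\le C\Delta,\qquad \Delta=\min\{\lambda-J,\ \rho+J\}.$$
Either $Jq''$ lies between $0$ and $J$, or $|Jq''|\le\mu/2$. It follows that the $\mathbf{nn}$ entry lies in $[-\rho,\lambda]$ at distance at least $c((1-z^2)\Delta+z^2)$ from both ends. The squared norm of the off-diagonal block is at most $C\bar r^2$ times this distance. For small $\bar r$, the Schur complement test gives $-\rho I\preceq\nabla^2L\preceq\lambda I$. Thus $L\in\mathcal L_{H_0}$.

**Step 4: the run with $\xi=0$.** Start in $\mathsf E$. Then $w$ moves along a normal line, so $\omega$ is constant and
$$r_t=r_{t-1}-\alpha_t\kappa a(x_{t-1})q'(r_{t-1}).$$
Until step $t_0$ we have $a=\lambda$, and $x$ follows the clock of Step 2. Since $(1-\kappa)\tau\le1$, inequality (8) gives
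$$|r_{t_0}|\le C\varepsilon s/B_{t_0}\le C\varepsilon/F_{t_0}.$$
Each later step multiplies $|r|$ by at most $1+\rho\alpha_t$. For small $\varepsilon$, therefore, $|r_t|\le\underline r/2$ for all $t\le T$. On $[3,9]$ the clock moves at speed $v-\kappa a'q\in[v/2,2v]$. Hence $x_t\in[9,10]$ from some step $t_1$ onward, with $\tau_{t_1}\le\tau_{t_0}+C$.

**Step 5: comparison for every start.** If $|\xi|\tau$ exceeds a small constant, (5) holds on enlarging $C$, because $|h|\le1$. So assume that $\xi>0$ and $\xi\tau$ is small. The case $\xi<0$ is identical with the comparisons reversed.

Couple the runs $\theta^\xi$ and $\theta^0$ from an arbitrary common start. They agree up to the first step $t_*$ at which they lie in
$$D=\{x\in[7,12],\ |\omega|\le3,\ |r|\le4\bar r\},$$
which contains the support of $h$. If this never happens, they contribute zero to (5).

On the larger set $D'=\{x\in[6,13],\ |\omega|\le4,\ |r|\le5\bar r\}$ we have $J=-\rho$. There a step of size $\alpha$ moves $w$ by
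$$\alpha(\kappa\rho q'+\xi b\gamma\psi\varphi')\nabla r+e,\qquad e=\alpha\xi b\gamma\varphi\psi'\nabla\omega .$$
The first term is a move along the normal line. The vector $e$ is orthogonal to that line, and Glaeser's inequality gives $\|e\|^2\le C\alpha\xi^2b\gamma\psi$. The short segment traced by $e$ stays in $K$, by the derivative bounds and the closedness of $K$. Taylor expansion along it gives the update
$$x\mapsto x+\alpha V(x)+O(\alpha\xi),\qquad \omega\mapsto\omega+O(\alpha\xi),$$
$$r\mapsto r+\alpha\kappa\rho q'(r)+\alpha\xi b\gamma\psi\,(\varphi'(r)+O(\xi)).\tag{9}$$

The map $x\mapsto x+\alpha V(x)$ is $1$-Lipschitz on $[6,13]$ and preserves $[7,12]$. The map $r\mapsto r+\alpha\kappa\rho q'(r)$ is increasing and is the identity outside $(-\bar r,\bar r)$. By induction, $\theta^0$ stays in $D$, $\theta^\xi$ stays in $D'$, and their $x$ and $\omega$ values differ by at most $C\xi\tau$. Consequently,
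$$h(\theta_T^\xi)-h(\theta_T^0)\ge b\gamma(x_T^0)\psi(\omega_T^0)\big(\varphi(r_T^\xi)-\varphi(r_T^0)\big)-C\xi\tau .\tag{10}$$

There are two cases. If $|r_{t_*}|>2\bar r$, both runs stay where $q=0$, so $|r_T^\xi-r_T^0|\le C\xi\tau$. Otherwise both stay in $[-3\bar r,3\bar r]$, where $\varphi(r)=r$. The last term of (9) is then nonnegative, and monotonicity gives $r_t^\xi\ge r_t^0$. In either case, the right side of (10) is at least $-C\xi\tau$.

**Step 6: amplification on $\mathsf E$.** From step $t_1$ onward, both runs have $\gamma\psi=1$. By (9) and Step 4, the difference $\Delta_t=r_t^\xi-r_t^0\ge0$ satisfies, for $t>t_1$,
$$\Delta_t\ge(1+\kappa\rho\alpha_t)\min\{\Delta_{t-1},\underline r/2\}+\alpha_t\xi b/2 .$$
Iterating gives
$$\Delta_T\ge\min\Big\{\frac{\underline r}2,\ \frac{\xi b}{2\kappa\rho}\Big(\prod_{t>t_1}(1+\kappa\rho\alpha_t)-1\Big)\Big\}.$$
The product is at least $cF_{t_0}$, because $(1-\kappa)\tau\le1$ and $\tau_{t_1}\le\tau_{t_0}+C$. By (8), $\Delta_T\ge c\min\{1,\Psi\xi\}$ for large $\tau_0$. Averaging (10) over $Q$ and using $Q(\mathsf E)\ge c$ proves (5). ∎

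### A.3 Proof of Theorem 4

We use three coordinates $(x,y,y')$ and ignore any others. Asymptotic notation refers to $m\to\infty$ and is uniform in $Q$. Choose $\rho'\in(\rho/2,\rho)$ and an integer $k\ge2$ with
$$\frac{1+3/k}{\log(1+\alpha\rho')}<\frac{1+\varepsilon}{\bar\rho}.$$
For a small constant $\eta$, put
$$M=m^{1/k},\qquad p_j=\eta M^{j-k}\quad(0\le j\le k),\qquad N=\frac{\log M}{\log(1+\alpha\rho')}+\sqrt{\log M}.$$
Let $Y_j$ be $y$ for odd $j$ and $y'$ for even $j$. Let $\widehat Y_j\in[-p_j/2,p_j/2)$ be its residue modulo $p_j$. We call level $j$

- *off* if $|\widehat Y_j|\le p_{j-1}$;
- *started* if $3p_{j-1}\le\widehat Y_j\le p_j/4$;
- *on* if $p_j/100\le\widehat Y_j\le p_j/4$.

**Step 1: three kinds of potential.**

*Wells.* Choose a smooth, even, $1$-periodic $U$ with $U(u)=\rho'u^2/2$ near $0$, $U'>0$ on $(0,1/2)$, and $|U''|\le\rho'$. Put $U_j=p_j^2U(Y_j/p_j)$. If $|\widehat Y_j|\le(\frac12-\frac1{200k})p_j$, then GD on $U_j$ reaches the quadratic region in $O(1)$ steps. It then contracts by $1-\alpha\rho'\le(1+\alpha\rho')^{-1}$ per step. So level $j$ is off after $N-O(1)$ steps.

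*Hills.* Choose a smooth, $p_j$-periodic function $R_j$ of $Y_j$ with $|R_j''|\le\rho'$ and the following properties. It vanishes on $[-p_j/2,p_{j-1}]$, is nondecreasing up to $p_j/4$, has $R_j'(p_j/4)=0$, and satisfies
$$R_j'(u)\ge\rho'(u-2p_{j-1})\quad\text{on }[2p_{j-1},p_j/100].$$
Such a function is obtained by smoothing an upward parabola followed by a downward one, and returning to zero on $(p_j/4,p_j/2)$. GD on $-R_j$ leaves an off level fixed. It turns a started level on within $N-O(1)$ steps, since $\widehat Y_j-2p_{j-1}$ grows by a factor of at least $1+\alpha\rho'$ per step until then.

*Kicks.* Choose a smooth, $1$-periodic $g$ with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $[1/100,1/4]$. Choose a smooth $\phi$ supported in $[-5,5]$ with $\phi'>0$ on $[-1,4)$ and $\phi'(4)=0$. For $j\ge2$, set
$$K_j=-\eta\,p_{j-1}^2\,g(Y_{j-1}/p_{j-1})\,\phi(\widehat Y_j/p_{j-1}).$$
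If level $j-1$ is off, nothing moves under $K_j$. If it is on, it stays fixed, and level $j$ goes from off to started in $O(1)$ steps.

Only the first kick depends on the sample $z\in\{0,1\}$. Set $K_1=-z\eta\Theta(y)$, where $\Theta$ is smooth and $1$-periodic with $\Theta'=1$ on $[0,0.99]$. Its empirical mean vanishes on $S=(0,\dots,0)$. On $S^1=(1,0,\dots,0)$, it advances $y$ by $\alpha p_0$ per step within that interval. Any number of steps between $N/k-O(1)$ and $O(N)$ therefore takes level $1$ from off to started.

All these conclusions survive inserting steps of size at most $\alpha$, provided the total for $K_1$ is $O(N)$. For $K_1$ this follows from its constant speed. In the other cases the scalar updates are increasing maps that move toward the target interval and preserve it.

**Step 2: the schedule.** List $2k+1$ potentials $f_0,\dots,f_{2k}$ in the order
$$U_1;\qquad K_1,\ -R_1+U_2;\qquad K_2,\ -R_2+U_3;\qquad\dots;\qquad K_k,\ -R_k .$$
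Choose disjoint closed intervals $I_0<\dots<I_{2k}$ inside some $(0,\ell)$, of length $1/k$ for kicks and $1$ otherwise. Their total length is $k+2$. Choose smooth weights $0\le\chi_i\le1$ with disjoint supports in $(0,\ell)$ and $\chi_i=1$ near $I_i$. Extend them with period $\Pi=100(\ell+2)$.

On $[-0.98\Pi,\ell]$, let $V=1/(\alpha N)+V_0$, where $V_0\ge0$ is a fixed, small, smooth function vanishing exactly on $\bigcup_iI_i$. Continue $V$ nonnegatively to a zero at $\ell+1$, and use the rest of the period to make its mean zero. With $W'=-V$ and $W(0)=0$, define
$$L(\theta,z)=\tfrac12+W(x)+\sum_i\chi_i(x)f_i(y,y';z)\quad(z\in\{0,1\}),\qquad L(\theta,2)=c_0\,g(Y_k/\eta).$$

Each $f_i$ and its gradient are $O(\eta)$. Its Hessian is either $O(\eta)$ or diagonal with entries in $[-\rho',\rho']$. Choosing $V_0$, then $\eta$, then $c_0$ small therefore gives $L\in\mathcal L$ for large $m$. We also take $\eta$ small enough that $|\sum_i\chi_i'f_i|\le V_0/2$ on $[0,\ell]$. This is possible because $V_0$ is bounded below on the supports of the $\chi_i'$.

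A clock started in $[-0.98\Pi,0]$ visits the phases in order and never passes $\ell+1$. Since $V_0$ has a small Lipschitz constant, the clock enters each $I_i$ within $1/N$ of its left end. It then spends at least $|I_i|N-2$ steps there. Outside any fixed neighborhood of $\bigcup_iI_i$, it spends $O(1)$ steps before reaching $\ell$. Inside that neighborhood, it advances at least $1/N$ per step. All phases thus finish within
$$(k+2+o(1))N\le(1+\varepsilon)\bar\rho^{-1}\log m$$
steps, after which $y$ and $y'$ no longer move.

**Step 3: the initialization.** Consider the conditions
$$x\in[-0.98\Pi,0]\bmod\Pi,\qquad y\in[0.01,0.98]\bmod1,\qquad |\widehat Y_j|\le\big(\tfrac12-\tfrac1{100k}\big)p_j\ \text{ for all }j.$$
They fail on sets of total density at most $0.07$. Averaging over translations in a large cube, we can translate the loss so that the initialization satisfies them with probability at least $0.9$.

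Fix such an initialization. Before well $j$ is applied, $Y_j$ has moved only through levels at most $j-2$, and hence by $o(p_j)$. Every well therefore works as in Step 1. Likewise, $y$ remains where $\Theta'=1$ during the first kick. By induction, level $j$ is off after its hill in the run on $S$, and on after its hill in the run on $S^1$.

The final losses at $z=2$ are thus $0$ and $c_0$, respectively. On the remaining initializations their difference is at least $-c_0$. Hence $\beta(Q)\ge0.8\,c_0$. ∎
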